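# A Short Proof of the Regret Bound for Nonstochastic Linear Bandits with Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Ito et al. (NeurIPS 2020) that truncated multiplicative weights achieves expected regret $\tilde{O}(\sqrt{m(m+d)T})$ for nonstochastic linear bandits with dimension $m$, delay $d$ and horizon $T$. We keep their algorithm, parameters and assumptions, and we recover their explicit bound with a smaller leading constant. The proof tracks a potential in which each estimate that has not yet arrived is replaced by the true loss. The cost of delay then becomes a deterministic covariance bound, and the rest of the regret is read off from one Taylor expansion. A single Cauchy–Schwarz inequality controls both the truncation and the movement of the distribution during the delay. Beyond elementary calculus and probability, we use only the tail bound for one-dimensional marginals of log-concave distributions.

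## 1 Introduction

In nonstochastic linear bandits, a player repeatedly selects an action $a_t$ from a set $\mathcal{A}\subseteq\mathbb{R}^m$ and is told only its loss $\ell_t^\top a_t$. The optimal regret over $T$ rounds is $\tilde{\Theta}(m\sqrt{T})$ [1; 4]. If each observation arrives $d$ rounds late, interleaving $d+1$ copies of an algorithm, as in [14], gives regret $\tilde{O}(m\sqrt{dT})$.

Ito et al. [9] improved this to $\tilde{O}(\sqrt{m(m+d)T})$ and showed that this rate is optimal up to logarithmic factors. Their algorithm runs the multiplicative weight update (MWU) method on the convex hull of $\mathcal{A}$ and samples from a truncation of the resulting distribution. Its analysis takes six lemmas. Much of the work goes into following the mean and the second moment of the distribution, round by round, as noisy loss estimates arrive.

**Table 1: Ingredients of the two proofs**

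| Task | Ito et al. [9] | This paper |
|---|---|---|
| Effect of truncation | Sum over tail shells (their Lemma 2) | Cauchy–Schwarz **[Lemma 1]** |
| Growth of second moments | Sum over tail shells, to accuracy $1/(d+1)$ per round (their Lemma 6) | The same inequality, to within a factor 2 per $d$ rounds **[Lemmas 1, 2]** |
| Cost of delay | Expansion of each random update (their Lemma 5) | Covariance of two bounded variables |
| Second-order term of MWU | Sum over tail shells (their Lemma 3) | Taylor's theorem and Lemma 1 |

### Our contribution

We give a simpler proof of the main result of [9], their Theorem 1. It concerns their Algorithm 1, which we restate in Section 4.

**Theorem 1** (Ito et al. [9]). *There is a universal constant $C>0$ such that, on every loss sequence $(\ell_t)_{t=1}^T$ in the setting of Section 3, Algorithm 1 satisfies*

$$\mathbf{E}[R_T]\le\max\left\{\sqrt{8m(d+\mathrm{e}m)T\log T}+3,\;Cm(d\sqrt m+m)\log^3(dmT)\right\}.$$

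Our proof gives $9/2$ in place of $8$. The lower bounds and the cooperative extension in [9] are separate results, which we do not revisit.

The proof rests on two ideas. The first is to *delay only the noise*. In round $t$ the algorithm holds estimates $\hat\ell_j$ for $j<t-d$. For the analysis, we add to their sum the true losses of the $d$ missing rounds. The increments of the completed sum are

$$\ell_t+(\hat\ell_{t-d}-\ell_{t-d}),$$

that is, the current loss plus mean-zero noise. Hence the usual potential argument for MWU without delay applies to it. The added losses are bounded on the whole action set, so returning to the algorithm's own sum costs at most $\eta d$ per round, where $\eta$ is the learning rate. We never have to estimate how the random updates move the mean.

The second idea is to treat truncation and updating as the same kind of perturbation. Each changes the distribution little in $\chi^2$-divergence, and any such change preserves the second moments of a log-concave distribution up to a constant factor. We apply this to a whole window of updates at once.

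## 2 Related Work

For multi-armed bandits, Cesa-Bianchi et al. [3] showed that the delay and the number of arms enter the regret additively, and Zimmert and Seldin [15] obtained the optimal rate. A common way to analyze delayed algorithms, used for example by György and Joulani [5], is to compare with a learner who receives every estimate without delay. The gap between the two learners is then a sum of noisy estimates. For linear bandits, Huang et al. [8] and van der Hoeven et al. [13] allow variable delays, but their bounds contain a term $m^{3/2}\sqrt T$. The reduction of Ryabchenko et al. [12] covers convex losses, with a term $T^{3/4}$ under one-point feedback. These bounds do not imply Theorem 1, and we know of no proof of it other than the one in [9].

The closest analysis to ours is that of van der Hoeven et al. [13]. The completed sum already appears there, as an intermediate point between the delayed learner and the learner who has all the estimates. They then bound the gap caused by the outstanding noise. We run the potential argument on the completed sum itself, so this term and the second learner both disappear. Analyzing an auxiliary sequence in place of the real one is also familiar from asynchronous optimization [11].

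The other ingredients have precedents as well. The algorithm and the basic properties of its estimator are from [9], and inductions over the delay window appear in both [9] and [13]. Bubeck and Eldan [2] proved that the potential we use is self-concordant, which is another way to express stability under small updates. Comparing covariances of log-concave distributions through $\chi^2$-divergence and fourth moments appears in work on sampling by Hofgard and Lindsey [7]. The volume argument for the best action is standard [6; 9].

## 3 Problem Settings

The player knows the horizon $T$, the delay $d$ with $1\le d\le T-1$, and a compact set $\mathcal{A}$ that spans $\mathbb{R}^m$. Loss vectors $\ell_1,\dots,\ell_T\in\mathbb{R}^m$ are fixed before play begins, subject only to $|\ell_t^\top a|\le1$ for all $a\in\mathcal{A}$. In round $t\in[T]=\{1,\dots,T\}$, the player selects $a_t\in\mathcal{A}$. The value $\ell_t^\top a_t$ is revealed at the end of round $t+d$. The regret is

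$$R_T=\sum_{t=1}^T\ell_t^\top a_t-L^\top a^*,\qquad\text{where }L=\sum_{t=1}^T\ell_t\ \text{ and }\ a^*\in\operatorname*{argmin}_{a\in\mathcal{A}}L^\top a.$$

This is the oblivious model in which Theorem 1 is stated in [9].

## 4 Algorithm and Regret Upper Bound

### 4.1 Preliminary

Let $\mathcal{B}=\mathrm{conv}(\mathcal{A})$, and let $\nu$ be the uniform distribution on $\mathcal{B}$, with volume measured in the affine hull of $\mathcal{B}$. For a distribution $p$ on $\mathcal{B}$, write $\mu(p)=\mathbf{E}_{x\sim p}[x]$ and $S(p)=\mathbf{E}_{x\sim p}[xx^\top]$. Put $\|u\|_A=\sqrt{u^\top Au}$. Since $|\ell_t^\top x|\le1$ on $\mathcal{B}$, we have $\|\ell_t\|_{S(p)}\le1$ for every $p$.

For $\theta\in\mathbb{R}^m$, define the potential $F(\theta)$ and the distribution $q_\theta$ by

$$F(\theta)=\log\int \mathrm{e}^{-\theta^\top x}\,\nu(\mathrm{d}x),\qquad q_\theta(\mathrm{d}x)=\mathrm{e}^{-\theta^\top x-F(\theta)}\,\nu(\mathrm{d}x).$$

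Differentiating under the integral gives

$$\nabla F(\theta)=-\mu(q_\theta),\qquad 0\preceq\nabla^2F(\theta)=\mathrm{Cov}(q_\theta)\preceq S(q_\theta).\tag{1}$$

The matrix $S(q_\theta)$ is positive definite because the support $\mathcal{B}$ of $q_\theta$ spans $\mathbb{R}^m$. Set $\gamma=4\log(10mT)$. The *truncation* $p'$ of $p=q_\theta$ is $p$ conditioned on the event $\|x\|^2_{S(p)^{-1}}\le m\gamma^2$.

**Properties of log-concave distributions** We quote one standard fact, which is also the starting point of [9].

**Fact 1** (Lovász and Vempala [10, Theorem 5.1 and Lemma 5.7]). *A real affine function $y$ of a random vector with a log-concave density is either constant or has a log-concave density. If $\mathbf{E}[y^2]\le\sigma^2$, then $\mathrm{Prob}[|y|>r\sigma]\le\mathrm{e}^{1-r}$ for all $r\ge0$.*

This applies to $x\sim q_\theta$, whose density on the affine hull of $\mathcal{B}$ is log-concave. Integrating the tail gives, for every integer $k\ge1$,

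$$\mathbf{E}[|y|^k]\le\sigma^k\int_0^\infty kr^{k-1}\mathrm{e}^{1-r}\,\mathrm{d}r=\mathrm{e}\,k!\,\sigma^k.\tag{2}$$

Log-concavity enters the analysis only through the next lemma.

**Lemma 1.** *Let $\theta\in\mathbb{R}^m$ and $p=q_\theta$.*

*(i) For every $t$, we have $|\ell_t^\top(\mu(p')-\mu(p))|\le1/T$.*

*(ii) If $\|\xi-\theta\|_{S(p)}\le1/100$, then $S(q_\xi)\preceq2S(p')$. In particular, $S(p)\preceq2S(p')$, so $S(p')$ is invertible.*

Both lemmas of this paper are proved in full in Appendix A.

### 4.2 Algorithm for delayed feedback and its analysis

We use the convention $\ell_j=\hat\ell_j=0$ for $j\le0$.

---

**Algorithm 1** Truncated MWU with delayed feedback [9]

Set $\eta=\min\left\{\sqrt{\dfrac{m\log T}{2(d+\mathrm{e}m)T}},\ \dfrac{1}{100\gamma^2(d\sqrt m+m)}\right\}$. In each round $t\in[T]$:

1. Let $\theta_t=\eta\sum_{j<t-d}\hat\ell_j$ and $p_t=q_{\theta_t}$.
2. Draw $b_t\sim p_t'$. Write $b_t$ as a convex combination of actions, and play an action $a_t$ drawn with these weights, so that its conditional mean is $b_t$.
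3. When the feedback arrives, at the end of round $t+d$, form $\hat\ell_t=(\ell_t^\top a_t)\,S(p_t')^{-1}b_t$.

---

In the analysis, these formulas define $\hat\ell_t$ for all $t\in[T]$ and $\theta_t$ for all $t\in[T+1]$. Let $\mathbf{E}_t$ denote expectation conditioned on all draws made before round $t$.

We have $\mathbf{E}_t[b_ta_t^\top]=\mathbf{E}_t[b_tb_t^\top]=S(p_t')$ and $\|\hat\ell_t\|^2_{S(p_t')}\le b_t^\top S(p_t')^{-1}b_t$. Therefore

$$\mathbf{E}_t[\hat\ell_t]=\ell_t,\qquad\mathbf{E}_t\big[\|\hat\ell_t\|^2_{S(p_t')}\big]\le m,\qquad\|\hat\ell_t\|^2_{S(p_t')}\le2m\gamma^2.\tag{3}$$

The last bound uses $S(p_t')^{-1}\preceq2S(p_t)^{-1}$, from Lemma 1(ii), and the definition of truncation.

Put $G=2\gamma\sqrt m\ge1$. Since $m\ge\sqrt m$ and $\gamma\ge4$, the learning rate satisfies

$$2(d+1)\eta G\le\frac{4\gamma(d+1)\sqrt m}{100\gamma^2(d\sqrt m+m)}\le\frac1{100}.\tag{4}$$

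A short induction based on Lemma 1(ii), (3) and (4) shows that an estimate stays small until it is used.

**Lemma 2.** *For all $s\in[T]$ and $s-d\le j\le s$, we have $\|\hat\ell_j\|_{S(p_s)}\le G$.*

All random variables below are bounded, so their expectations exist. Indeed, $S(q_\theta)$ is continuous and positive definite, so Lemma 2 bounds $\hat\ell_t$ whenever $\theta_t$ is bounded, and induction on $t$ applies.

**Proof of Theorem 1** For $t\in[T+1]$, complete $\theta_t$ with the true losses of the missing rounds:

$$\phi_t=\theta_t+\eta\sum_{j=t-d}^{t-1}\ell_j.$$

Then $\phi_1=0$ and $\mathbf{E}[\phi_{T+1}]=\eta L$. For $t\in[T]$,

$$\phi_{t+1}-\phi_t=\eta g_t,\qquad\text{where }g_t=\ell_t+(\hat\ell_{t-d}-\ell_{t-d}).$$

*Step 1: the cost of delay.* By (1) and the mean value theorem, there is a point $\zeta$ between $\theta_t$ and $\phi_t$ such that

$$\ell_t^\top\big(\mu(p_t)-\mu(q_{\phi_t})\big)=\ell_t^\top\mathrm{Cov}(q_\zeta)(\phi_t-\theta_t)\le\eta d.$$

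The inequality holds because the middle expression is the covariance of $\ell_t^\top x$ and $(\phi_t-\theta_t)^\top x$, which are at most $1$ and $\eta d$ in absolute value on $\mathcal{B}$. Since $\mathbf{E}_t[a_t]=\mu(p_t')$, Lemma 1(i) gives

$$\mathbf{E}[\ell_t^\top a_t]\le\mathbf{E}[\ell_t^\top\mu(q_{\phi_t})]+\eta d+\frac1T.\tag{5}$$

*Step 2: one step of the potential.* We claim that

$$\mathbf{E}[F(\phi_{t+1})-F(\phi_t)]\le-\eta\,\mathbf{E}[\ell_t^\top\mu(q_{\phi_t})]+\eta^2(m+1).\tag{6}$$

By (1) and Taylor's theorem, there is a point $\xi$ between $\phi_t$ and $\phi_{t+1}$ such that

$$F(\phi_{t+1})-F(\phi_t)\le-\eta\,g_t^\top\mu(q_{\phi_t})+\frac{\eta^2}{2}\|g_t\|^2_{S(q_\xi)}.\tag{7}$$

If $t\le d$, then $g_t=\ell_t$ and (6) follows at once. Otherwise let $s=t-d$. We have

$$\phi_t-\theta_s=\eta\sum_{j=s-d}^{s-1}\hat\ell_j+\eta\sum_{j=s}^{t-1}\ell_j,\qquad\phi_{t+1}-\theta_s=\eta\sum_{j=s-d}^{s}\hat\ell_j+\eta\sum_{j=s+1}^{t}\ell_j.$$

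Each right-hand side is $\eta$ times a sum of at most $2d+1$ vectors. Each of these vectors has $S(p_s)$-norm at most $G$, by Lemma 2 and $\|\ell_j\|_{S(p_s)}\le1$. Thus (4) and convexity of the norm give $\|\xi-\theta_s\|_{S(p_s)}\le1/100$. By Lemma 1(ii), the last term of (7) is at most $\eta^2\|g_t\|^2_{S(p_s')}$.

The losses are fixed in advance, so both $\phi_t$ and $p_s'$ are determined by the draws before round $s$. By (3), we have $\mathbf{E}_s[g_t]=\ell_t$ and

$$\mathbf{E}_s\big[\|g_t\|^2_{S(p_s')}\big]=\|\ell_t\|^2_{S(p_s')}+\mathbf{E}_s\big[\|\hat\ell_s\|^2_{S(p_s')}\big]-\|\ell_s\|^2_{S(p_s')}\le1+m.$$

Taking expectations proves (6).

*Step 3: the best action.* The set $(1-\frac1T)a^*+\frac1T\mathcal{B}$ is contained in $\mathcal{B}$ and has $\nu$-measure at least $T^{-m}$. On this set, $L^\top x\le L^\top a^*+2$. Since $F$ is convex, Jensen's inequality gives

$$\mathbf{E}[F(\phi_{T+1})]\ge F(\eta L)\ge-\eta(L^\top a^*+2)-m\log T.$$

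Sum (6) over $t$, using this bound and $F(\phi_1)=0$, and combine the result with (5). We obtain

$$\mathbf{E}[R_T]\le\frac{m\log T}{\eta}+\eta(d+m+1)T+3\le\frac{3m\log T}{2\eta}+3.\tag{8}$$

The second inequality uses $m+1\le\mathrm{e}m$ and $\eta^2\le\frac{m\log T}{2(d+\mathrm{e}m)T}$.

If $\eta$ equals the first entry of its minimum, the right-hand side of (8) is

$$\sqrt{\tfrac92\,m(d+\mathrm{e}m)T\log T}+3.$$

Otherwise it is $150\gamma^2m(d\sqrt m+m)\log T+3$. Since $dmT\ge2$, we have $\gamma\le18\log(dmT)$, so this is at most $Cm(d\sqrt m+m)\log^3(dmT)$ with $C=5\cdot10^4$. $\square$

## 5 Conclusion

We have proved the regret bound of Ito et al. [9] for their algorithm by applying the potential argument for MWU to a sequence in which only the noise is delayed.

The first inequality in (8) uses the learning rate only through (4). The second entry in the definition of $\eta$ may therefore be raised to $1/(400\gamma(d+1)\sqrt m)$, which lowers the second term of Theorem 1 to $O(m^{3/2}d\log T\log(mT))$. Step 2 relies on the adversary being oblivious, because $\phi_t$ and $\ell_t$ must not depend on the draw in round $t-d$. We leave open whether an equally short argument covers adaptive adversaries or unknown, round-dependent delays.

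## Broader Impact

This work gives a new proof of a known mathematical statement, and we foresee no direct societal consequences.

## References

[1] S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *Conference on Learning Theory*, 2012.

[2] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *Conference on Learning Theory*, 2015. arXiv:1412.1587.

[3] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In *Conference on Learning Theory*, pages 605–622, 2016.

[4] V. Dani, S. M. Kakade, and T. P. Hayes. The price of bandit information for online optimization. In *Advances in Neural Information Processing Systems*, pages 345–352, 2008.

[5] A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. In *International Conference on Machine Learning*, 2021. arXiv:2010.06022.

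[6] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[7] J. Hofgard and M. Lindsey. Efficient mass matrix estimation with Gaussian cooling. *arXiv preprint arXiv:2610.04806*, 2026.

[8] J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: A universal approach for delayed online bandit learning. In *International Conference on Machine Learning*, 2023. arXiv:2301.10500.

[9] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Delay and cooperation in nonstochastic linear bandits. In *Advances in Neural Information Processing Systems*, 2020.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[11] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4):2202–2229, 2017.

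[12] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. *arXiv preprint arXiv:2602.02634*, 2026.

[13] D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, and N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. In *Conference on Learning Theory*, 2023. arXiv:2305.08629. Extended version by Zierahn et al. in *Journal of Machine Learning Research*, 26(104):1–60, 2025.

[14] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.

[15] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *International Conference on Artificial Intelligence and Statistics*, 2020. arXiv:1910.06054.

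## A Proofs of Lemmas

### A.1 Proof of Lemma 1

*Proof.* For a distribution $q$ with density $h$ relative to $p$, let $\chi^2(q)=\mathbf{E}_p[(h-1)^2]=\mathbf{E}_p[h^2]-1$. For any bounded $f$, the Cauchy–Schwarz inequality gives

$$\big|\mathbf{E}_q[f]-\mathbf{E}_p[f]\big|=\big|\mathbf{E}_p[(h-1)f]\big|\le\sqrt{\chi^2(q)\,\mathbf{E}_p[f^2]}.\tag{9}$$

Take $f(x)=(u^\top x)^2$ for an arbitrary $u\in\mathbb{R}^m$. By (2) with $k=4$, we have $\mathbf{E}_p[f^2]\le24\mathrm{e}\,(\mathbf{E}_p[f])^2$. Since $24\mathrm{e}/600<1/9$,

$$\chi^2(q)\le\frac1{600}\quad\Longrightarrow\quad\frac23S(p)\preceq S(q)\preceq\frac43S(p).\tag{10}$$

We check this hypothesis for $p'$ and for $q_\xi$.

Let $\delta$ be the probability mass removed by truncation. Under $p$, each coordinate of $S(p)^{-1/2}x$ has second moment $1$, and $x$ is removed only if one of these coordinates exceeds $\gamma$ in absolute value. Fact 1 and a union bound give

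$$\delta\le m\,\mathrm{e}^{1-\gamma}=\frac{\mathrm{e}m}{(10mT)^4}\le\frac1{1200T^2},\qquad\text{so}\qquad\chi^2(p')=\frac{\delta}{1-\delta}\le\frac1{600T^2}.$$

Part (i) now follows from (9) with $f(x)=\ell_t^\top x$.

The density of $q_\xi$ relative to $p$ is $\mathrm{e}^z/\mathbf{E}_p[\mathrm{e}^z]$, where $z=(\theta-\xi)^\top(x-\mu(p))$. Here $\mathbf{E}_p[z]=0$ and $\mathbf{E}_p[z^2]\le\|\xi-\theta\|^2_{S(p)}\le100^{-2}$. Jensen's inequality gives $\mathbf{E}_p[\mathrm{e}^z]\ge1$. Hence, by (2),

$$\chi^2(q_\xi)\le\mathbf{E}_p[\mathrm{e}^{2z}]-1=\sum_{k\ge2}\frac{2^k\,\mathbf{E}_p[z^k]}{k!}\le\mathrm{e}\sum_{k\ge2}50^{-k}=\frac{\mathrm{e}}{2450}<\frac1{600}.$$

Applying (10) to both distributions yields $S(q_\xi)\preceq\frac43S(p)\preceq2S(p')$, which is (ii). $\square$

### A.2 Proof of Lemma 2

*Proof.* We use strong induction on $s$. Fix $j$ with $s-d\le j\le s$. We may assume $j\ge1$, since otherwise $\hat\ell_j=0$. Consider

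$$\theta_s-\theta_j=\eta\sum_{i=j-d}^{s-d-1}\hat\ell_i.$$

If $j=s$, the sum is empty. If $j<s$, it has at most $d$ terms, all with $j-d\le i<j$, and the induction hypothesis for round $j$ gives $\|\hat\ell_i\|_{S(p_j)}\le G$ for each of them. In both cases, $\|\theta_s-\theta_j\|_{S(p_j)}\le\eta dG\le1/100$ by (4). Lemma 1(ii) and (3) then give

$$\|\hat\ell_j\|^2_{S(p_s)}\le2\|\hat\ell_j\|^2_{S(p_j')}\le4m\gamma^2=G^2.\qquad\square$$
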